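\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}

\title{A gap theorem for the convergence rate of the Lasserre hierarchy\\ on Archimedean programs and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We first prove a gap theorem for every feasible polynomial program that satisfies the Archimedean condition. The error of the Lasserre bound of degree $d$ is either at least $d^{-N}$ for all large $d$, or at most $e^{-c\sqrt d}$ for all large $d$, where $N$ and $c>0$ depend on the program. The second alternative holds exactly when, on the feasible set near each global minimizer, the objective minus its optimal value has a Putinar representation whose multipliers are sums of squares of analytic functions. The bound $e^{-c\sqrt d}$ improves to $e^{-cd}$ for the Schm\"udgen hierarchy, for feasible sets that are the closure of their interior, and under the Mangasarian--Fromovitz condition at the minimizers. We then apply the criterion to non-isolated minimizers and to affine multipliers, and show that the gap cannot be widened. A program in two variables has error $e^{-\Theta(\sqrt d)}$, and for every rational $\alpha\geq4$ a program on the four-dimensional cube has error $\Theta(d^{-\alpha})$.

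\medskip
\noindent\textbf{Keywords} Polynomial optimization $\cdot$ Duality $\cdot$ Lasserre hierarchy $\cdot$ Convergence rate $\cdot$ Local multipliers $\cdot$ Sums of squares
\end{abstract}

\section{Introduction}

Our subject is the polynomial program
\begin{equation}\tag{PP}\label{PP}
\begin{array}{ll}
f^\star=&\min\ f(x)\\
&\text{s.t. } g_i(x)\geq0,\quad i=1,\dots,m,
\end{array}
\end{equation}
where $f$ and the nonzero $g_i$ are real polynomials in $n$ variables. An equation is entered as a pair of opposite inequalities. Put $g_0=1$, and let $M$ be the set of polynomials $\sum_{i=0}^m\sigma_ig_i$ in which every $\sigma_i$ is a sum of squares (SOS). Let $M_d$ be the subset obtained by requiring $\deg(\sigma_ig_i)\leq d$. We make two standing assumptions: the feasible set $X$ is nonempty, and $M$ is Archimedean, that is, $R^2-|x|^2\in M$ for some $R$.

The Lasserre hierarchy \cite{Las} consists of the duals of \eqref{PP} whose multipliers are SOS polynomials. Its bound of degree $d$ and its error are
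\[
\ell_d=\sup\{\ell:\ f-\ell\in M_d\},\qquad \varepsilon_d=f^\star-\ell_d .
\]
By Putinar's theorem \cite{Put}, $\varepsilon_d$ decreases to zero. The Schm\"udgen hierarchy is the special case in which all products of distinct constraints are added to the list. There the Archimedean condition follows from the compactness of $X$ \cite{Schm}.

The worst-case behavior of $\varepsilon_d$ is now understood. After the logarithmic bound of \cite{NS} and the polynomial bound of \cite{BM}, the worst-case order was shown to be $(\log d)^4/d^2$ in general and $(\log d)^2/d^2$ for the Schm\"udgen hierarchy \cite{Blo}; see also \cite{ZG}. Earlier polynomial lower bounds for particular programs appear in \cite{Ste,BS}.

Many programs behave far better than the worst case. The hierarchy is exact at a finite degree if linear independence, strict complementarity and second order sufficiency hold at all minimizers \cite{Mar,Nie}. Behind this result is the local--global principle of Scheiderer \cite{Sch03,Sch05}, which treats finitely many minimizers through formal power series. For trigonometric polynomials with finitely many nondegenerate minimizers, Bach and Rudi \cite{BR} give an exponential rate with explicit constants. When there are infinitely many minimizers, exact representations are harder to find \cite{BSS,SV}.

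Another way to strengthen a dual is to ask less of the multipliers. For quadratic programs over polytopes, Zamani \cite{Zam} uses affine multipliers that need to be nonnegative only on the feasible set, and he shrinks that set by branching. He also remarks that the Lasserre hierarchy solves a quadratic program in finitely many steps. This is not true in general \cite{LV}. It raises the question of what the hierarchy does achieve on a given program, and what multipliers that work only on small pieces of $X$ say about it.

We show that such multipliers decide between polynomial and faster convergence. We say that \eqref{PP} has \emph{local multipliers} at $z$ if $f-f^\star=\sum\sigma_ig_i$ on $X$ near $z$, where the $\sigma_i$ are sums of squares of analytic functions. Under the standing assumptions alone, Theorem \ref{T1} gives the following alternative for large $d$.
\begin{itemize}
\item If some global minimizer has no local multipliers, then $\varepsilon_d\geq d^{-N}$.
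\item If every global minimizer has local multipliers, then $\varepsilon_d\leq e^{-c\sqrt d}$.
\end{itemize}
Thus no program has a rate such as $d^{-\log d}$ or $e^{-d^{1/3}}$. Theorem \ref{T2} improves the second bound to $e^{-cd}$ under any one of three regularity conditions. One of them always holds for the Schm\"udgen hierarchy. To our knowledge, neither the gap nor the criterion was known before. Our constants are not explicit, and we do not separate finite convergence from the rest of the fast class.

The paper proceeds as follows. Section 2 gives equivalent descriptions of local multipliers, based on a closedness property of sums of squares of power series. Section 3 proves the gap theorem. Section 4 compares the criterion with the classical optimality conditions and with the bound of \cite{Zam}. Section 5 shows that root-exponential rates, geometric rates and arbitrarily fast polynomial rates all occur.

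\subsection{Notation}

Subtracting a constant from $f$ and rescaling $x$ do not change $\varepsilon_d$. In Sections 2--4 we therefore assume
\[
f^\star=0,\qquad 1-|x|^2\in M .
\]
A minimizer always means a global minimizer. We write $I(z)=\{i:\ g_i(z)=0\}$ and $g_J=\prod_{i\in J}g_i$.

The rings of formal and of convergent real power series at $z$ are $\cF_z$ and $\cO_z$, and $\fm$ is the maximal ideal of $\cF_z$. In both rings, a series with positive constant term is a square. We define $M(\cF_z)$ and $M(\cO_z)$ like $M$, with finite sums of squares from these rings. For $u=\sum u_\beta(x-z)^\beta$, put $\|u\|_\rho=\sum|u_\beta|\rho^{|\beta|}$. This norm is submultiplicative. The \emph{$\rho$-size} of a representation $\sum_{i,j}g_ih_{ij}^2$ is $\sum_{i,j}\|h_{ij}\|_\rho^2$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$ and $\Theta(\cdot)$, they depend only on the program and on other fixed data.

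\section{Local multipliers for polynomial programs}

In this section we show that local multipliers exist as soon as there is no obstruction of finite order.

\begin{definition}
Problem \eqref{PP} has \emph{local multipliers} at $z\in X$ if there are a neighborhood $U$ of $z$ and finite sums of squares $\sigma_0,\dots,\sigma_m$ of real analytic functions on $U$ such that $f=\sum_{i=0}^m\sigma_ig_i$ on $X\cap U$.
\end{definition}

The equality is required only on the feasible set. Besides the Krull intersection theorem and the Artin--Rees lemma, we use three classical results.
\begin{itemize}
\item \emph{Artin approximation} \cite{Art}, \cite[Section 8.3]{BCR}. Suppose that a finite system of polynomial equations with coefficients in $\R[x]$ has a solution in $\cF_z$. Then for every $l$ it has a solution in algebraic, hence convergent, power series that agrees with the given one modulo $\fm^l$.
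\item \emph{The formal real Nullstellensatz} \cite[Chapter IV]{Ruiz}. Let $\fb$ be an ideal of $\R[[x]]$. Suppose that $\phi\circ\gamma=0$ for every $\gamma\in(t\R[[t]])^n$ that annihilates $\fb$. Then $\phi^{2k}+\sigma\in\fb$ for some $k\geq1$ and some SOS $\sigma$.
\item \emph{Chevalley's lemma} \cite{Che}. If a decreasing sequence of ideals of $\cF_z$ has intersection $\fa$, then for every $l$ one of its members lies in $\fa+\fm^l$.
\end{itemize}
Chevalley's lemma extends to a \emph{directed} family $(\fa_\lambda)$, meaning that any two members contain a common third. Indeed, $\cF_z/\fm^l$ has finite dimension, so there is a decreasing sequence of members whose $l$th term lies in $\fa_\lambda+\fm^l$ for all $\lambda$. By Krull's theorem, this sequence has the same intersection as the family.

The next lemma is the algebraic reason for the gap. It assumes no bound on the number of squares. This matters because sums of squares in $\cF_z$ have unbounded length when $n\geq3$ \cite{CDLR}.

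\begin{lemma}\label{closed}
Let $(\fa_\lambda)$ be a directed family of ideals of $\cF_z$ with intersection $\fa$. If $f\in M(\cF_z)+\fa_\lambda$ for every $\lambda$, then $f\in M(\cF_z)+\fa$.
\end{lemma}

\begin{proof}
Put $K_\lambda=M(\cF_z)+\fa_\lambda$ and
\[
I_{i,\lambda}=\{h\in\cF_z:\ f-\eta g_ih^2\in K_\lambda\text{ for some }\eta>0\},\qquad i=0,\dots,m .
\]
This set contains $0$. It is closed under sums, because $K_\lambda$ is a convex cone and $2h^2+2h'^2-(h+h')^2$ is a square. It is closed under multiplication by any $u\in\cF_z$, because $C-u^2$ is a square for $C>u(z)^2$. So for each $i$ the $I_{i,\lambda}$ form a directed family of ideals. Let $I_i$ be its intersection, let $v_i$ be a finite column of generators of $I_i$, and put $\fb=\fa+\sum_ig_iI_i^2$.

Fix $l$. By Chevalley's lemma there is $\lambda$ with $\fa_\lambda\subseteq\fa+\fm^l$ and $I_{i,\lambda}\subseteq I_i+\fm^l$ for all $i$. Averaging over the entries of the $v_i$, we find $\eta>0$ and a representation
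\[
f-\eta\sum_ig_iv_i^Tv_i\equiv\sum_{i,j}g_ih_{ij}^2\pmod{\fa_\lambda}.
\]
This representation itself shows that $h_{ij}\in I_{i,\lambda}$. Hence $h_{ij}\equiv w_{ij}^Tv_i$ modulo $\fm^l$ for some columns $w_{ij}$. With $G_i=\eta\,\mathrm{Id}+\sum_jw_{ij}w_{ij}^T$, we obtain
\begin{equation}\label{gram}
f\equiv\sum_ig_iv_i^TG_iv_i+u\pmod{\fa},\qquad u\in\fm^l,
\end{equation}
and every $G_i(z)$ is positive definite.

Thus $f\in\fb+\fm^l$ for all $l$, and Krull's theorem gives $f\in\fb$. Consequently $u\in\fb\cap\fm^l$ in \eqref{gram}. By the Artin--Rees lemma, $\fb\cap\fm^l\subseteq\fm\fb$ for large $l$. For such $l$ we have $u\equiv\sum_ig_iv_i^TH_iv_i$ modulo $\fa$, where the $H_i$ are symmetric and have entries in $\fm$. The matrix $G_i+H_i$ has a positive definite constant term, so it has a Cholesky factorization over $\cF_z$. Therefore $v_i^T(G_i+H_i)v_i$ is an SOS.
\end{proof}

An \emph{arc} at $z$ is a map $\gamma:[0,t_0]\to X$ with $\gamma(0)=z$ whose coordinates are convergent power series, algebraic over $\R(t)$. The constant arc is allowed. For a finite set $\Gamma$ of arcs and $k\geq1$, put
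\[
\fa(\Gamma,k)=\{\phi\in\cF_z:\ t^k\text{ divides }\phi\circ\gamma\text{ for all }\gamma\in\Gamma\}.
\]

\begin{proposition}\label{equiv}
For $z\in X$, the following are equivalent.
\begin{itemize}
\item[(a)] There are local multipliers at $z$.
\item[(b)] For every $k$ there is $p\in M$ with $f(x)-p(x)=O(|x-z|^k)$ as $x\to z$ in $X$.
\item[(c)] $f\in M+\fa(\Gamma,k)$ for all $\Gamma$ and $k$.
\item[(d)] There are $\phi\in\cO_z$, $k\geq1$ and sums of squares $\sigma_J$ in $\cO_z$ such that
\begin{equation}\label{system}
f-\phi\in M(\cO_z),\qquad \phi^{2k}+\sum_{J\subseteq I(z)}g_J\sigma_J=0 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
To get (b) from (a), replace the analytic functions by Taylor polynomials. Restriction to arcs gives (c) from (b). The second relation in \eqref{system} forces $\phi=0$ on $X$ near $z$, so (d) implies (a).

Assume (c), and translate $z$ to $0$. By Lemma \ref{closed}, $f-\phi\in M(\cF_z)$ for a formal series $\phi$ that vanishes on every arc. Introduce variables $y_i$ for $i\in I(z)$, and let $\fb$ be the ideal of $\R[[x,y]]$ generated by the $y_i^2-g_i$. Let $(\gamma,\zeta)$ be a formal curve through the origin that annihilates $\fb$. By Artin approximation, it agrees to any prescribed order with an algebraic one. The $x$-part of the latter is an arc, since the active constraints are squares along it and the others are positive for small $t$. Hence $\phi\circ\gamma=0$. The Nullstellensatz now gives $\phi^{2k}+\sigma\in\fb$ for an SOS $\sigma$ in $\R[[x,y]]$.

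Every $u\in\R[[x,y]]$ is uniquely of the form $\sum_Jy_Ju_J(x,(y_i^2)_i)$, where $y_J=\prod_{i\in J}y_i$. The linear map $u\mapsto u_\emptyset(x,(g_i)_i)$ vanishes on $\fb$, fixes $\phi^{2k}$, and sends $u^2$ to $\sum_Jg_Ju_J(x,(g_i)_i)^2$. Applying it, we obtain \eqref{system} with formal series. These two relations are polynomial equations in $\phi$ and in the finitely many series that are squared. Artin approximation gives a convergent solution, which proves (d).
\end{proof}

By (b), one obtains the same notion with $C^\infty$ functions in place of analytic ones.

\section{A gap theorem for the Lasserre hierarchy}

We begin with the slow alternative. Stengle \cite{Ste} and Baldi and Slot \cite{BS} turned local obstructions into degree bounds for specific programs by means of Markov-type inequalities. For an arbitrary feasible set we need such an inequality along arcs. Its first step is the Bernstein--Walsh estimate on an algebraic curve; compare \cite{Sad}.

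\begin{lemma}\label{markov}
Let $\gamma:[0,t_0]\to X$ be an arc, and let $a,l\geq0$ be integers. There is $C$ such that every polynomial $h$ of degree at most $d$, where $d\geq1$, satisfies
\[
|(h\circ\gamma)^{(l)}(0)|\leq Cd^{2(a+l)}\max_{0\leq t\leq t_0}t^a|h(\gamma(t))| .
\]
\end{lemma}

\begin{proof}
Decreasing $t_0$, we may assume that $\gamma$ is holomorphic for $|t|<3t_0$. Put $u=t^a\,h\circ\gamma$ and $\mu=\max_{[0,t_0]}|u|$. We may assume $\mu>0$.

The functions $t,\gamma_1,\dots,\gamma_n$ are meromorphic on a compact connected Riemann surface $S$ that contains this disc. So $u$ is meromorphic on $S$, with poles of order $O(d)$ in a fixed finite set outside the disc. Let $G$ be the sum of the Green functions of $S\setminus[0,t_0]$ with poles in that set. The maximum principle applied to $\log|u|-CdG$ gives $|u|\leq\mu e^{O(d)}$ on $|t|=2t_0$.

By Cauchy's estimates, the Taylor polynomial of $u$ of some degree $D=O(d)$, with $D\geq a+l$, is within $\mu$ of $u$ on $[0,t_0]$. Markov's inequality then gives $|u^{(a+l)}(0)|\leq2\mu(2D^2/t_0)^{a+l}$. Finally, $u^{(a+l)}(0)=\frac{(a+l)!}{l!}(h\circ\gamma)^{(l)}(0)$.
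\end{proof}

\begin{proposition}\label{lower}
If some minimizer $z$ has no local multipliers, then there is $N$ with $\varepsilon_d\geq d^{-N}$ for all large $d$.
\end{proposition}

\begin{proof}
By Proposition \ref{equiv}, $f\notin M+\fa(\Gamma,k)$ for some $\Gamma$ and $k$. For a polynomial $h$, let $\pi(h)$ list the first $k$ Taylor coefficients of $h\circ\gamma$ for all $\gamma\in\Gamma$. Let $\Gamma_i$ consist of the arcs in $\Gamma$ on which $g_i$ is not identically zero. Let $\pi_i(h)$ be the part of $\pi(h)$ that belongs to $\Gamma_i$, written in a basis of the range of this map, so that $\pi_i$ is surjective.

The vector $\pi(g_ih^2)$ depends only on $\pi_i(h)$, and it equals $L_i(\pi_i(h)\pi_i(h)^T)$ for a linear map $L_i$. Define
\[
\Delta(R)=\min\Big\{\Big|\pi(f)-\sum_iL_i(G_i)\Big|:\ G_i\text{ positive semidefinite},\ \operatorname{tr}G_i\leq R\Big\}.
\]
The minimum is attained. It is positive, since otherwise $f\in M+\ker\pi$. As $\Delta$ is semialgebraic, there is $N_1$ with $\Delta(R)\geq R^{-N_1}$ for large $R$ \cite[Section 2.6]{BCR}.

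Suppose that $f+\epsilon=\sum g_ih_{ij}^2\in M_d$ with $0\leq\epsilon\leq1$. Then $g_i\sum_jh_{ij}^2\leq C$ on $X$. There are $a$ and $t_0$ such that $g_i(\gamma(t))\geq ct^{2a}$ on $[0,t_0]$ for all $i$ and all $\gamma\in\Gamma_i$. Apply Lemma \ref{markov} to $\sum_j\xi_jh_{ij}$ for all unit vectors $\xi$. It shows that $G_i=\sum_j\pi_i(h_{ij})\pi_i(h_{ij})^T$ has trace at most $Cd^{4(a+k)}$. Therefore $\epsilon|\pi(1)|\geq\Delta(Cd^{4(a+k)})$, and the claim follows.
\end{proof}

We turn to the fast alternative. The following lemma, of the kind used in \cite{GKV}, absorbs errors that are uniformly small.

\begin{lemma}\label{absorb}
If $\deg p\leq D$ and $|p|\leq\mu$ on $[-1,1]^n$, then $p+2^n(D+1)^n\mu\in M_{2D+O(1)}$.
\end{lemma}

\begin{proof}
Expand $p$ in the products $T_\beta=\prod_jT_{\beta_j}(x_j)$ of Chebyshev polynomials, with $|\beta|\leq D$. There are at most $(D+1)^n$ coefficients, each of absolute value at most $2^n\mu$. The polynomial $1-T_k(x_j)^2$ is a square times $1-x_j^2\in M$. Telescoping gives $1-T_\beta^2\in M_{2D+O(1)}$. Now use $2(1\pm T_\beta)=(1\pm T_\beta)^2+1-T_\beta^2$.
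\end{proof}

Smooth and analytic sums of squares serve as an intermediate step in \cite{BR,ZG} as well. Here we glue local representations, at a cost in degree that is logarithmic in their size.

\begin{proposition}\label{glue}
Let $\kappa\geq1$. Suppose that for every minimizer $z$ there are $\rho_z,C_z>0$ with the following property: for all small $\eta>0$, the polynomial $f+\eta$ has a representation in $M(\cO_z)$ of $\rho_z$-size at most $\exp(C_z\log^\kappa(1/\eta))$. Then $\varepsilon_d\leq\exp(-cd^{1/\kappa})$ for all large $d$.
\end{proposition}

\begin{proof}
The same property holds at every other $z\in\R^n$. If $f(z)>0$, then $f$ is a square in $\cO_z$. If $g_i(z)<0$, then $f=(f-Cg_i)+Cg_i$, and the first term is a square for large $C$.

Cover $[-2,2]^n$ by finitely many cubes $|x-z|_\infty<\rho_z/4$ with centers in $[-2,2]^n$. Partition $[-2,2]^n$ into Borel sets $B_z$ contained in these cubes. For an integer $D$, put
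\[
\omega_z(x)=\frac1{\lambda_D}\int_{B_z}\Big(1-\frac{|x-y|^2}{9n}\Big)^{2D}dy,\qquad
\lambda_D=\int_{|y|\leq1}\Big(1-\frac{|y|^2}{9n}\Big)^{2D}dy\geq cD^{-n/2}.
\]
Integrating Gram matrices shows that $\omega_z$ is an SOS of degree at most $4D$. For large $D$ and $x\in[-1,1]^n$, we have
\begin{equation}\label{unity}
\Big|1-\sum_z\omega_z(x)\Big|\leq e^{-cD},\qquad \omega_z(x)\leq e^{-cD}\ \text{ if }\ |x-z|_\infty\geq\rho_z/2 .
\end{equation}

Let $\eta$ be small and $r=\lceil\log^\kappa(1/\eta)\rceil$. At each of the chosen points $z$, take a representation $f+\eta=\sum g_ih_{ij}^2$ of size $e^{O(r)}$. Replace every $h_{ij}$ by its Taylor polynomial of degree $Ar$ at $z$, and call the result $p_z$. On $|x-z|_\infty\leq\rho_z/2$, this changes $h_{ij}$ by at most $2^{-Ar}\|h_{ij}\|_{\rho_z}$. So for a large fixed integer $A$ we have $|f+\eta-p_z|\leq e^{-2r}$ there. On all of $[-1,1]^n$ we have $|p_z|\leq e^{O(r)}$.

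Now take $D=A'r$ for a large fixed integer $A'$, and put $p=\sum_z\omega_zp_z\in M_{O(r)}$. By \eqref{unity}, $|f+\eta-p|\leq Ce^{-2r}$ on $[-1,1]^n$. Since $e^{-r}\leq\eta$, Lemma \ref{absorb} gives $f+2\eta\in M_{O(r)}$.
\end{proof}

It remains to deal with the function $\phi$ in \eqref{system}. Its vanishing on $X$ is certified by products of constraints, which need not belong to $M$. We simulate these products with the polynomials that Newman \cite{New} used to approximate $|x|$ by rational functions.

\begin{lemma}\label{newman}
If there are local multipliers at $z$, then the property in Proposition \ref{glue} holds at $z$ with $\kappa=2$.
\end{lemma}

\begin{proof}
Take \eqref{system}. Choose $\rho$ so small that all series used there have finite norm $\|\cdot\|=\|\cdot\|_\rho$, and that $\|g_i\|\leq1/2$ for $i\in I(z)$. We work in the algebra of series of finite norm. Its elements may depend on a large integer $r$, and those that do not are called fixed. Write $u\preceq v$ if, for all large $r$, the difference $v-u$ has a representation of size $e^{O(r^2)}$. This relation is transitive and additive, and it obeys the following rules.
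\begin{itemize}
\item[(1)] It may be multiplied by an SOS of size $e^{O(r^2)}$.
\item[(2)] If $\|u\|\leq H\leq e^{O(r^2)}$, then $u\preceq2H$. This follows from the binomial series for $\sqrt{2H-u}$. In particular, a relation $u\preceq e^{-cr^2}$ survives multiplication of $u$ by an SOS of size $e^{O(r)}$, with a smaller $c$.
\item[(3)] Let $W$ have degree $O(r)$ and coefficients bounded by $e^{O(r^2)}$. If $W$ is a nonnegative binary form and $u,v$ are fixed, then $W(u,v)\succeq0$. If $W$ is univariate and nonnegative on $[0,1]$, then $W(g_i)\succeq0$ for $i\in I(z)$.
\end{itemize}
For (3), write $W=A^2+B^2$ in the first case. In the second case, the Markov--Luk\'acs theorem gives $W=A^2+s(1-s)B^2$ or $W=sA^2+(1-s)B^2$, and $1-g_i$ is a square. In both cases $A$ and $B$, dehomogenized if necessary, are bounded by $e^{O(r^2)}$ on $[1/4,3/4]$. Hence so are their coefficients.

Call a fixed element $u$ \emph{negligible} if $u^{2r}\preceq e^{-cr^2}$ for some $c>0$. The negligible elements form an ideal, because
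\[
(u+v)^{2r}\preceq4^r(u^{2r}+v^{2r}),\qquad (wu)^{2r}\preceq2\|w\|^{2r}u^{2r}.
\]
Moreover, $u$ is negligible if $u^{2Kr}\preceq e^{-cr^2}$ for a fixed integer $K\geq1$, since $u^{2Kr+2j}\preceq Cu^{2Kr}$ for $0\leq j<K$. Our aim is to show that $\phi$ is negligible.

\emph{Step 1: products of constraints.} Put $D=2m(r+1)$, and define univariate polynomials by
\[
P(s)=\prod_{j=0}^r(s+2^{-j})^{2m},\qquad P(s)-P(-s)=sV(s),\qquad W=PV .
\]
Here $P$ is a square, and $V$ is even with nonnegative coefficients. So for $J\subseteq I(z)$, the product $W_J=\prod_{i\in J}W(g_i)$ is an SOS of size $e^{O(r)}$. Also, $W(s)-s^{2D-2}$ has nonnegative coefficients. Changing one factor at a time, we get
\begin{equation}\label{weight}
g_J^{2D-2}\preceq W_J .
\end{equation}
On $[0,1]$ we have
\begin{equation}\label{ratio}
P(-s)^2\leq9^{-2m}P(s)^2+2^{-r^2}.
\end{equation}
Indeed, if $s\leq2^{-r}$, then $|2^{-j}-s|\leq2^{-j}$ for all $j\leq r$. If $s\geq2^{-r}$, then every ratio $|2^{-j}-s|/(2^{-j}+s)$ is at most $1$, and one of them is at most $1/3$.

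Let $P_J=\prod_{i\in J}P(g_i)$ and $U_J=\prod_{i\in J}(P(g_i)-P(-g_i))$, so that $P_JU_J=g_JW_J$. The difference $P_J-U_J$ is a signed sum of fewer than $2^m$ products, each containing a factor $P(-g_i)$. Apply \eqref{ratio} to one such factor at a time. This shows that the square of each product is $\preceq9^{-2m}P_J^2+e^{-cr^2}$. The Cauchy--Schwarz inequality is an SOS identity, and $4^m9^{-2m}\leq1$. Hence $(P_J-U_J)^2\preceq P_J^2+e^{-cr^2}$, and
\begin{equation}\label{product}
2g_JW_J=U_J^2+P_J^2-(P_J-U_J)^2\succeq-e^{-cr^2}.
\end{equation}

\emph{Step 2: $\psi=\phi g_S$ is negligible for every $S\subseteq I(z)$.} We use downward induction on $S$. Put
\[
v=\phi^k\psi,\qquad u=\psi^2\sum_{J\not\subseteq S}g_J\sigma_J .
\]
If $S=I(z)$, then $u=0$. Otherwise $u$ lies in the ideal generated by the $\phi g_{S\cup\{i\}}$ with $i\in I(z)\setminus S$. In both cases $u$ is negligible. By \eqref{system},
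\[
v^2+u=-\psi^2\sum_{J\subseteq S}g_J\sigma_J .
\]
Multiply this by $v^{4r-2}W_S$. Each term on the right becomes $-g_JW_J$ times an SOS of size $e^{O(r)}$. So \eqref{product} gives $W_S(v^{4r}+uv^{4r-2})\preceq e^{-cr^2}$.

The binary form $\frac12w^{2r}+uw^{2r-1}+4^ru^{2r}$ is nonnegative, as one sees by comparing $|u|$ with $|w|/2$. With $w=v^2$, it yields
\[
\tfrac12W_Sv^{4r}\preceq W_S(v^{4r}+uv^{4r-2})+4^rW_Su^{2r}\preceq e^{-cr^2}.
\]
By \eqref{weight}, $g_S^{2D-2}v^{4r}\preceq e^{-cr^2}$. For a large fixed $K$, the power $\psi^{2Kr}$ is the left side times a square of size $e^{O(r)}$. Therefore $\psi$ is negligible.

\emph{Step 3: conclusion.} The case $S=\emptyset$ gives $\phi^{2r}\preceq e^{-2c_0r^2}$ for some $c_0>0$. Put $\eta=e^{-c_0r}$. Since $1+s+s^{2r}\geq0$ on $\R$, rule (3) gives
\[
0\preceq\eta+\phi+\eta^{1-2r}\phi^{2r}\preceq\phi+2\eta .
\]
Adding $f-\phi\in M(\cO_z)$, we obtain a representation of $f+2e^{-c_0r}$ of size $e^{O(r^2)}$. The intermediate values of the perturbation are reached by adding a nonnegative constant.
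\end{proof}

We can now prove the main result.

\begin{theorem}\label{T1}
Let $X$ be nonempty and let $M$ be Archimedean.
\begin{itemize}
\item[(i)] If some minimizer has no local multipliers, then there is $N$ such that $\varepsilon_d\geq d^{-N}$ for all large $d$.
\item[(ii)] If every minimizer has local multipliers, then there is $c>0$ such that $\varepsilon_d\leq e^{-c\sqrt d}$ for all large $d$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{lower}. Part (ii) follows from Lemma \ref{newman} and Proposition \ref{glue}.
\end{proof}

In case (i), the upper bounds of \cite{BM,Blo} show that $\varepsilon_d$ lies between two negative powers of $d$. In case (ii), the square root comes only from Lemma \ref{newman}, and it disappears under mild regularity.

\begin{theorem}\label{T2}
Let $X$ be nonempty and let $M$ be Archimedean. Suppose that each minimizer $z$ has local multipliers and satisfies one of the following conditions.
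\begin{itemize}
\item[(R1)] The point $z$ is a limit of interior points of $X$.
\item[(R2)] The Mangasarian--Fromovitz constraint qualification holds at $z$, where pairs of opposite inequalities are read as equations.
\item[(R3)] We have $g_J\in M$ for all $J\subseteq I(z)$.
\end{itemize}
Then there is $c>0$ such that $\varepsilon_d\leq e^{-cd}$ for all large $d$.
\end{theorem}

\begin{proof}
Take \eqref{system} at a minimizer $z$. We claim that $-\phi^{2k}\in M(\cO_z)$. Under (R3) this is immediate. Under (R1), the analytic function $\phi$ vanishes on an open set, so $\phi=0$. Under (R2), the equations have independent gradients and define an analytic manifold. The set $X$ contains open subsets of this manifold arbitrarily close to $z$. So $\phi$ vanishes on the manifold near $z$ and lies in the ideal of $\cO_z$ generated by the equations. This ideal is contained in $M(\cO_z)$, which proves the claim.

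Since $1+s+s^{2k}$ is an SOS, the identity
\[
f+\eta=(f-\phi)+\eta\big(1+\phi/\eta+(\phi/\eta)^{2k}\big)+\eta^{1-2k}(-\phi^{2k})
\]
is a representation of size $\eta^{-O(1)}$ for a fixed $\rho$. Apply Proposition \ref{glue} with $\kappa=1$.
\end{proof}

Condition (R1) holds for every convex feasible set with nonempty interior, however it is described. Condition (R3) holds for the Schm\"udgen hierarchy. It also holds when at most one inequality is active besides the equations, even if the equations are singular. In all these settings, convergence faster than every power of $d$, even along a subsequence, implies geometric convergence.

\section{Comparison with existing conditions}

The criterion of Theorem \ref{T1} involves only the germs of $f$ and of the active constraints at the minimizers. Adding constraints that are positive at all minimizers therefore cannot change the alternative. For example, if a slow program has a unique minimizer, it remains slow on every box centered at that point.

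Nie's theorem \cite{Nie} assumes second order sufficiency, so it applies only to isolated minimizers. For a general set of minimizers, the usual substitute is quadratic growth, and we show that it gives geometric convergence. The local decomposition in the proof is known; see \cite{MBR,RB}.

\begin{corollary}\label{growth}
Let $Z$ be the set of minimizers. Suppose that the linear independence constraint qualification and strict complementarity hold at every point of $Z$, and that $f\geq c\operatorname{dist}(\cdot,Z)^2$ on $X$. Then $\varepsilon_d\leq e^{-c'd}$ for some $c'>0$ and all large $d$.
\end{corollary}

\begin{proof}
Let $z\in Z$. On the manifold defined by the equations, choose analytic coordinates $(s,y)$ centered at $z$, where the $s_i$ are the active inequality constraints. Then $f=f(0,y)+\sum_i\alpha_is_i$ with analytic $\alpha_i$. The values $\alpha_i(z)$ are the Lagrange multipliers. They are positive, so the $\alpha_i$ are squares.

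By the splitting lemma, we may choose $y=(y',y'')$ so that $f(0,y)=|y'|^2+\chi(y'')$, with $\chi\geq0$ and $\nabla^2\chi(0)=0$. Near $z$, the set $Z$ is given by $s=0$, $y'=0$ and $\chi=0$. Let $\delta(y'')$ be the distance to the zero set of $\chi$. Quadratic growth gives $\chi\geq c\delta^2$ near $0$. Taylor's formula at a nearest zero gives $\chi=o(1)\delta^2$ as $y''\to0$. Hence $\chi$ vanishes near $0$, and there are local multipliers at $z$. Theorem \ref{T2} applies by (R2).
\end{proof}

Now let $f$ be quadratic, and let $Y=\{x:\ s_i(x)\geq0\text{ for all }i\}$ be a full-dimensional polytope, with affine $s_i$. The bound of Zamani \cite{Zam} is
\[
\ell(Y)=\max\Big\{\ell:\ f-\ell-\sum_i\alpha_is_i\geq0\text{ on }\R^n,\ \ \alpha_i\text{ affine and nonnegative on }Y\Big\},
\]
where the maximum is attained \cite{Zam}. By Farkas' lemma, $\ell(Y)$ is the Schm\"udgen bound of degree two. In this setting, local multipliers reduce to affine ones.

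\begin{corollary}\label{affine}
Let $f$ be quadratic, let $X$ be a full-dimensional polytope given by linear inequalities, and consider the Schm\"udgen hierarchy. If every minimizer is the center of a cube $B$ with $\ell(X\cap B)=f^\star$, then $\varepsilon_d\leq e^{-cd}$ for large $d$. Otherwise $\varepsilon_d\geq d^{-N}$ for large $d$.
\end{corollary}

\begin{proof}
By Theorems \ref{T1} and \ref{T2}, it suffices to show that such a cube exists at a minimizer $z$ exactly when local multipliers do. If the cube exists, then $f$ is an SOS plus a nonnegative combination of products of constraints of $X\cap B$. The constraints of $B$ are squares in $\cO_z$, so we obtain local multipliers.

Conversely, local multipliers give an identity $f=\sum_Js_J\sigma_J$ in $\cO_z$, where $J$ runs over sets of active linear constraints. Take Taylor polynomials of degree two. As $\sigma_\emptyset(z)=0$, the term with $J=\emptyset$ contributes a nonnegative quadratic. The linear Taylor polynomial of $\sigma_{\{i\}}$ is either zero or positive at $z$. A pair $\{i,j\}$ contributes $\sigma_{\{i,j\}}(z)s_is_j$, and larger sets contribute nothing. So $f-\sum\alpha_is_i\geq0$ on $\R^n$ for affine $\alpha_i$ that are nonnegative on $X$ near $z$.
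\end{proof}

\section{Sharpness of the rates}

In this section we show that the orders in Theorems \ref{T1} and \ref{T2} cannot be improved. We use a standard fact, obtained by expanding in Legendre polynomials. If $\deg h_j\leq d$ and $\sum_jh_j^2\leq1$ on a fixed cube, then the squares of all coefficients of all $h_j$ sum to at most $e^{O(d)}$.

The first example rests on the classical form $\langle1,x,y,-xy\rangle$ from the theory of semiorderings \cite{PD}. Functionals with rapidly growing moments, like the one below, also occur in \cite{Fri}.

\begin{proposition}\label{root}
The program
\[
\min\ xy\qquad\text{s.t.}\quad x\geq0,\quad y\geq0,\quad xy(x+y-1)\geq0,\quad 2-x-y\geq0
\]
is Archimedean and has $\varepsilon_d=e^{-\Theta(\sqrt d)}$.
\end{proposition}

\begin{proof}
We have $2-x\in M$ and $2x(2-x)=x(2-x)^2+x^2(2-x)\in M$. Hence $4-x^2\in M$, and likewise $4-y^2\in M$. The minimizers are the feasible points on the two axes. Near the origin $f$ vanishes on $X$. At any other minimizer, one of $x$ and $y$ is an analytic square. So Theorem \ref{T1} gives the upper bound.

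For the lower bound, let $k\geq3$ and $4\rho=8^{-3k}$. Define a linear functional on polynomials by
\[
L(x^ay^b)=(-1)^{ab}\,8^{a^2+b^2}\rho^{a+b}.
\]
For $w\in\{1,x,y,-xy\}$, the matrix of the form $h\mapsto L(wh^2)$ in the monomial basis has a positive diagonal. After scaling the diagonal to one, the entry at the exponents $\beta,\beta'$ has absolute value $8^{-|\beta-\beta'|^2}$. The off-diagonal absolute values in a row sum to at most $(9/7)^2-1<1$. Hence $L(wh^2)\geq0$ for every polynomial $h$.

Suppose that $xy+\epsilon\in M_d$ with $\epsilon\leq1$. All constraints are positive at $(3/4,3/4)$, so the multipliers are bounded on a fixed square around that point. The representation therefore has $\frac14$-size $e^{O(d)}$ at the origin. Both $1-x-y$ and $2-x-y$ have square roots of finite $\frac14$-norm. Thus
\[
xy+\epsilon=\sum_{w\in\{1,x,y,-xy\}}w\sum_ju_{wj}^2,\qquad \sum\|u_{wj}\|_{1/4}^2\leq e^{O(d)} .
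\]
Keep only the terms of degree less than $k$ in each $u_{wj}$. This gives $xy+\epsilon=p+v$, where $L(p)\geq0$, all terms of $v$ have degree between $k$ and $2k$, and $\|v\|_{1/4}\leq e^{O(d)}$. Hence
\[
|L(v)|\leq e^{O(d)}\max_{k\leq j\leq2k}(4\rho)^j8^{j^2}=e^{O(d)}8^{-2k^2}.
\]
As $L(1)=1$ and $L(xy)=-4\cdot8^{-6k}$, we get $\epsilon\geq4\cdot8^{-6k}-e^{O(d)}8^{-2k^2}$. For $k=\lceil C\sqrt d\,\rceil$ with large $C$, this is at least $8^{-6k}$.
\end{proof}

Next, geometric convergence in Theorem \ref{T2} cannot be replaced by anything faster.

\begin{example}
Minimize $x(2-y)$ subject to the four linear constraints of $[0,1]^2$, with $g_1=x$. Since $2-y$ is positive on $X$, Theorem \ref{T2} gives $\varepsilon_d\leq e^{-cd}$.

Conversely, suppose that $f+\epsilon=\sum\sigma_ig_i\in M_d$ with $\epsilon\leq1$. For $i\neq1$ we have $\sigma_i\leq4\epsilon$ on $\{0\}\times[1/4,3/4]$, so $\sigma_i(0,3)\leq e^{O(d)}\epsilon$. All multipliers are bounded on $[1/4,3/4]^2$. The Cauchy--Schwarz inequality then gives $|\nabla\sigma_i(0,3)|\leq e^{O(d)}\sqrt\epsilon$ for $i\neq1$. Differentiating in $x$ at $(0,3)$, we find
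\[
-1\geq\sigma_1(0,3)-e^{O(d)}\sqrt\epsilon\geq-e^{O(d)}\sqrt\epsilon .
\]
Hence $\varepsilon_d=e^{-\Theta(d)}$.
\end{example}

Finally, the exponent $N$ in Theorem \ref{T1} has no upper bound, even on a fixed polytope.

\begin{proposition}\label{rational}
For every rational $\alpha\geq4$, there is a polynomial whose minimization over $[-\frac12,\frac12]^4$, given by linear inequalities, has $\varepsilon_d=\Theta(d^{-\alpha})$. This holds for both the Lasserre and the Schm\"udgen hierarchy.
\end{proposition}

\begin{proof}
Write $\alpha=4+2a/b$ with integers $a\geq0$ and $b\geq1$. By Hilbert's theorem, there is a positive definite quartic form $P$ in four variables that is not an SOS. For $x\in\R^3$ and $t\in\R$, put
\[
f=t^{2a}P(x,t^b),\qquad \tau=|x|^2+t^{2b}.
\]
Then $f^\star=0$, $\tau$ is an SOS, and $1-\tau\in M$. Define the polynomial $F$ of degree $d-1$ by $F(\sin^2\vartheta)=(\sin d\vartheta/(d\sin\vartheta))^2$. It satisfies $F(0)=1$ and $0\leq F(s)\leq\min\{1,1/(d^2s)\}$ on $(0,1]$.

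\emph{Upper bound.} By Reznick's theorem \cite{Rez}, a positive definite form becomes an SOS after multiplication by a high power of the squared norm. So $\tau^{2l}f$ is an SOS for some $l\geq1$. Fix an integer $k\geq\alpha/2$ and let $E=1-(1-F^k)^{2l}$. Since $s$ divides $1-F(s)^k$, the polynomial $(1-E(\tau))f$ is an SOS.

On $(0,1]$ we have $0\leq E(s)\leq2l(d^2s)^{-\alpha/2}$. Both $C\tau^4-P(x,t^b)^2$ and $\tau-t^{2b}$ are SOS for large $C$, and hence so is $C\tau^{\alpha b}-f^{2b}$. The Markov--Luk\'acs theorem gives $Cd^{-2\alpha b}-E(\tau)^{2b}\tau^{\alpha b}\in M_{O(d)}$. Thus $u=E(\tau)f$ satisfies $\eta^{2b}-u^{2b}\in M_{O(d)}$ for some $\eta=Cd^{-\alpha}$. Since $\eta+u+\eta^{1-2b}u^{2b}$ is an SOS, we get $u+2\eta\in M_{O(d)}$, and so $f+2\eta\in M_{O(d)}$.

\emph{Lower bound.} Let $\theta>0$ be small and $\delta=\theta/d$. The constants below do not depend on $\theta$. Suppose that $d$ is large and $f+\theta\delta^\alpha\in M_d$. Set $t=\delta^{1/b}$ and divide by $t^{2a}$ to obtain
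\[
P(x,\delta)+\theta\delta^4=\sum_{i,j}g_i(x,t)h_{ij}(x)^2 .
\]
The vector $h=(h_{ij})$ satisfies $|h(x)|\leq C(|x|^2+\delta^2)$ for $|x|\leq1/4$. For a unit vector $\xi\in\R^3$, the polynomial $s\mapsto h(s\xi)F(16s^2)$ has degree $O(d)$ and is bounded by $Cd^{-2}$ on $[-1/4,1/4]$. By Bernstein's inequality on ellipses, it is bounded by $Cd^{-2}$ on the complex disc $|s|\leq1/d$. In the same way $F(16s^2)$ is bounded by $C$ on that disc, so its modulus is at least $1/2$ for $|s|\leq c/d$. Hence $|h(s\xi)|\leq Cd^{-2}$ there.

Let $\bar h$ be the quadratic Taylor polynomial of $h$ at $0$. Cauchy's estimates give $|h-\bar h|\leq Cd^{-2}\theta^3=C\theta\delta^2$ on $|x|\leq\delta$. So on $|y|\leq1$, the quartic $P(y,1)$ is within $C\theta$ of the SOS $\delta^{-4}\sum g_i(0,t)\bar h_{ij}(\delta y)^2$. The SOS polynomials of degree at most four form a closed cone that does not contain $P(y,1)$. This is a contradiction for a small fixed $\theta$, and therefore $\varepsilon_d\geq\theta^{1+\alpha}d^{-\alpha}$.
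\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Art} Artin, M.: Algebraic approximation of structures over complete local rings. Publ. Math. IH\'ES 36, 23--58 (1969)
\bibitem{BR} Bach, F., Rudi, A.: Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optim. 33, 2137--2159 (2023)
\bibitem{BM} Baldi, L., Mourrain, B.: On the effective Putinar's Positivstellensatz and moment approximation. Math. Program. 200, 71--103 (2023)
\bibitem{BS} Baldi, L., Slot, L.: Degree bounds for Putinar's Positivstellensatz on the hypercube. SIAM J. Appl. Algebra Geom. 8, 1--25 (2024)
\bibitem{Blo} Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
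\bibitem{BSS} Burgdorf, S., Scheiderer, C., Schweighofer, M.: Pure states, nonnegative polynomials and sums of squares. Comment. Math. Helv. 87, 113--140 (2012)
\bibitem{Che} Chevalley, C.: On the theory of local rings. Ann. Math. 44, 690--708 (1943)
\bibitem{CDLR} Choi, M.D., Dai, Z.D., Lam, T.Y., Reznick, B.: The Pythagoras number of some affine algebras and local algebras. J. Reine Angew. Math. 336, 45--82 (1982)
\bibitem{Fri} Friedrich, J.: A note on the two-dimensional moment problem. Math. Nachr. 121, 285--286 (1985)
\bibitem{GKV} Gribling, S., de Klerk, E., Vera, J.C.: Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. Preprint (2025)
\bibitem{Las} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 796--817 (2001)
\bibitem{LV} Laurent, M., Vargas, L.F.: Finite convergence of sum-of-squares hierarchies for the stability number of a graph. SIAM J. Optim. 32, 491--518 (2022)
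\bibitem{Mar} Marshall, M.: Representations of non-negative polynomials having finitely many zeros. Ann. Fac. Sci. Toulouse Math. 15, 599--609 (2006)
\bibitem{MBR} Marteau-Ferey, U., Bach, F., Rudi, A.: Second order conditions to decompose smooth functions as sums of squares. SIAM J. Optim. 34, 616--641 (2024)
\bibitem{New} Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. 11, 11--14 (1964)
\bibitem{Nie} Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. 146, 97--121 (2014)
\bibitem{NS} Nie, J., Schweighofer, M.: On the complexity of Putinar's Positivstellensatz. J. Complexity 23, 135--150 (2007)
\bibitem{PD} Prestel, A., Delzell, C.N.: Positive Polynomials. Springer (2001)
\bibitem{Put} Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. 42, 969--984 (1993)
\bibitem{RB} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program. (2024)
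\bibitem{Rez} Reznick, B.: Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220, 75--97 (1995)
\bibitem{Ruiz} Ruiz, J.M.: The Basic Theory of Power Series. Vieweg (1993)
\bibitem{Sad} Sadullaev, A.: An estimate for polynomials on analytic sets. Math. USSR-Izv. 20, 493--502 (1983)
\bibitem{Sch03} Scheiderer, C.: Sums of squares on real algebraic curves. Math. Z. 245, 725--760 (2003)
\bibitem{Sch05} Scheiderer, C.: Distinguished representations of non-negative polynomials. J. Algebra 289, 558--573 (2005)
\bibitem{Schm} Schm\"udgen, K.: The $K$-moment problem for compact semi-algebraic sets. Math. Ann. 289, 203--206 (1991)
\bibitem{SV} Schweighofer, M., Vargas, L.F.: Sum-of-squares certificates for copositivity via test states. arXiv:2310.12853 (2023)
\bibitem{Ste} Stengle, G.: Complexity estimates for the Schm\"udgen Positivstellensatz. J. Complexity 12, 167--174 (1996)
\bibitem{Zam} Zamani, M.: A new dual for quadratic programming and its applications. arXiv preprint (2018)
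\bibitem{ZG} Zhao, Y., Gan, T.: Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976 (2026)
\end{thebibliography}

\end{document}
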